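# Minimax transfer learning of linear treatment rules with unknown smooth weights: when to weight, and at what cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The best linear individualized treatment rule (ITR) depends on the population that receives it. Experimental data are therefore often reweighted toward real-world data (RWD), although weighting is unnecessary when the optimal rule is itself linear. We quantify this tradeoff for an experiment of size $n$ and a target sample of $m$ covariate vectors. We assume bounded outcomes, $p\ge2$ covariates on a cube, and a value function that falls off quadratically from its maximum. The contrast function and both covariate densities are unknown and Hölder smooth of a known order $s\ge1$, and the densities are bounded away from zero. Let $\delta$ bound the conditional treatment effect among individuals whom the best linear ITR treats wrongly.

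We determine the minimax regret, up to constants, for all $n$, $m$ and $\delta$. RWD can improve its order only if $\delta\gg n^{-s/(2s+1)}$. For fixed $\delta>0$ and $m\ge n$, the known-weight rate is attainable if and only if $p\le4s+3$. The same threshold governs the decision whether to weight. If $p<4s+3$, one procedure attains the minimax rate for every $\delta$. If $p>4s+3$ and $m\ge n$, a logarithmic loss is unavoidable. Finally, we construct confidence sets for the best linear ITR that are valid for all $\delta$ and, when $p\ne4s+3$, have the smallest possible order of diameter at every $\delta$.

## 1 Introduction

Treatment recommendations are easier to examine and adopt when they come from a simple score. This simplicity has a statistical consequence. The unrestricted optimal ITR treats everyone whose expected benefit is positive, so it does not depend on the covariate distribution. A linear ITR must usually treat some individuals wrongly, and the best compromise depends on how common those individuals are. A linear ITR that is optimal for the participants of an experiment can thus be suboptimal for the target population (Zhao et al., 2019).

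Wu and Yang (2021) address this problem with transfer weights estimated from representative RWD, and they prove risk consistency. They also observe that unweighted learning does better when the optimal rule is linear, and they use cross-validation to choose between the two. They leave inference for the estimated ITR open. Kallus (2021) and Chen et al. (2024) study related tradeoffs in the choice of weights. This work raises three questions. How accurately can the target rule be learned? Can the data decide whether to weight at no cost? Can the resulting accuracy be certified?

Existing theory gives partial answers. Regret bounds of order $n^{-1/2}$ are available without covariate shift (Kitagawa and Tetenov, 2018; Athey and Wager, 2021) and with it (Uehara et al., 2020). For transferred linear rules, the fastest rate we know of for the coefficients is $n^{-1/3}$ (Zhao et al., 2023; see also Chu et al., 2023). It requires correct parametric working models or a product of nuisance errors below $n^{-1/2}$. For $s$-smooth functions of $p$ covariates, the latter means $s>p/2$.

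Without covariate shift, smoothing gives the rate $n^{-s/(2s+1)}$ (Horowitz, 1992, 1993; Wu and Wang, 2021). Chen and Gao (2025) obtain this rate for integrals over hypersurfaces with a known weight function, and they discuss an elbow for quadratic integrals. Zeng et al. (2023) give minimax theory for transported average effects. None of these results describes how the error of an ITR depends jointly on the two sample sizes and on the departure from linearity.

In this article, we answer the three questions in a Hölder model with overlap and a quadratically curved value function. Theorem 1 gives matching upper and lower bounds on the regret, with no logarithmic gap, and identifies the RWD size needed to match a learner who knows the weights. Theorem 2 shows that the choice between weighting and not weighting is free in rate when $p<4s+3$, and that it is not free when $p>4s+3$ and $m\ge n$. Theorem 3 gives the optimal size of honest confidence sets for $p\neq4s+3$. The method compares distant rules without weights and uses weights only for nearby rules. The resolution of the weights depends on how large the contrast is where the two rules disagree.

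Section 2 gives the setup, Section 3 the method, and Section 4 the theorems. Section 5 discusses limitations. All proofs are in the Supplementary Materials that follow.

## 2 Basic Setup

### 2.1 Notation

Let $X\in\mathcal X=[-2,2]^p$, $p\ge2$, be the covariates, $A\in\{0,1\}$ the treatment, and $Y^*(0),Y^*(1)\in[0,1]$ the potential outcomes. The experiment provides $n$ independent copies of $(X,A,Y)$, with covariate density $g$. The RWD are an independent sample of $m\ge0$ covariate vectors from the target density $f$. The transfer weight is $w=f/g$, which is proportional to the inverse sampling score.

**Assumption 1.** a: In the experiment, $Y=Y^*(A)$, and $A$ is independent of the potential outcomes given $X$. b: The propensity score $\pi_A$ is known and lies in $[1/M,1-1/M]$. c: The contrast $\tau(x)=\mathbb E\{Y^*(1)-Y^*(0)\mid X=x\}$ is the same in both populations.

Linear ITRs are $d_\eta(x)=\mathbf 1(\eta_0+\eta_1^\intercal x>0)$, with $\eta$ in $\mathcal F=\{|\eta_1|=1,\ |\eta_0|\le2\sqrt p\}$. The target value is
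$$V(\eta)=\mathbb E\{Y^*(0)\}+\int d_\eta\,\tau f .$$
We write $\eta^*$ for its maximizer. The regret of an estimator $\hat\eta$ is $\mathcal R(\hat\eta)=\mathbb E\{V(\eta^*)-V(\hat\eta)\}$.

The Hölder norm $\|\cdot\|_{C^s}$ bounds all derivatives of order at most $\lceil s\rceil-1$, and the Hölder constant of exponent $s-\lceil s\rceil+1$ of the highest ones. Thus $s=1$ means Lipschitz. We write $\|\xi\|_{\mathbb P}=(\mathbb E\xi^2)^{1/2}$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $(p,s,M)$, which the procedures may use. In rate formulas, $m=0$ is read as $m=1$.

### 2.2 Existing learning methods and value comparisons

The pseudo-outcome $Z=Y\{A-\pi_A(X)\}/[\pi_A(X)\{1-\pi_A(X)\}]$ is bounded and satisfies $\mathbb E(Z\mid X)=\tau(X)$. Unweighted value search maximizes the sample mean of $Zd_\eta(X)$. Transfer learning inserts an estimate of $w(X)$, possibly with augmentation.

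We work with comparisons of two rules. Put $r=\tau g$. For a pair with $|\eta-\eta'|\le4\rho$, where $\rho\le\operatorname{diam}\mathcal F$, write
$$\chi=d_\eta-d_{\eta'},\qquad D=\{\chi\ne0\},\qquad \Delta(\eta,\eta')=V(\eta)-V(\eta')=\int\chi\,r\,w .$$
On $D$ we have $|\eta_0+\eta_1^\intercal x|\lesssim\rho$. Hence $D$ lies in a slab of width $O(\rho)$ and has volume at most $C_0\rho$ for a constant $C_0$.

## 3 Multiscale transfer learning of ITRs

### 3.1 Assumptions

**Assumption 2.** a: For some $s\ge1$, the $C^s$ norms of $\tau,f,g$ are at most $M$, and $f,g\ge1/M$. b: For all $\eta\in\mathcal F$,
$$M^{-1}|\eta-\eta^*|^2\le V(\eta^*)-V(\eta)\le M|\eta-\eta^*|^2 .$$
c: For all $x\in\mathcal X$, $\ \tau(x)\{2d_{\eta^*}(x)-1\}\ge-\delta$.

For $\delta\in[0,1]$, let $\mathcal P(\delta)$ be the class of laws satisfying Assumptions 1 and 2. We fix $M\ge M_0(p,s)$, large enough to accommodate the examples in Section S5.

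Assumption 2b is a uniform version of the usual condition of a unique maximizer with a negative definite Hessian. Assumption 2c measures misspecification. The case $\delta=0$ says that the optimal ITR is linear, although $\tau$ need not be. The case $\delta=1$ imposes no restriction.

Let $\mathcal H=\{F:\|F\|_{C^s}\le M,\ F\ge1/M\}$ and $\mathcal W=\{F_1/F_2:F_1,F_2\in\mathcal H\}$. The class $\mathcal W$ contains both $w$ and the constant $1$.

### 3.2 Unweighted and weighted comparisons

Divide $\mathcal X$ into $2^{pj}$ equal cubes, called the cubes of level $j$. Let $\Pi_j$ be the $L^2$ projection onto functions that are polynomials of degree at most $\lceil s\rceil-1$ on each cube, and let $K_j$ be its kernel. Then
$$|K_j|\lesssim2^{pj},\qquad\|F-\Pi_jF\|_\infty\lesssim2^{-sj}\|F\|_{C^s}.$$
Sample averages of $K_j(x,X)Z$ and $K_j(x,X)$ give unbiased estimators $\hat\Pi_jr$, $\hat\Pi_jg$ and $\hat\Pi_jf$. We split each sample into a bounded number of equal folds, and estimators with different roles below use different folds. We may assume that $n$ exceeds a constant, since the upper bounds are otherwise trivial.

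**Unweighted comparison.** Let $\hat r=\hat\Pi_jr$ with $2^j\asymp n^{1/(2s+1)}$, and put $\hat\Delta_{\rm u}=\int\chi\hat r$.

**Weighted comparison.** Form a histogram of the experimental covariates with cell side of order $n^{-1/(4p)}$. Let $\tilde g\in\mathcal H$ minimize the uniform distance to it, up to an error of $1/n$. The binomial theorem gives
$$\tau f=\sum_{k=1}^{2p}\phi_k\,r f g^{k-1}+\tau f(1-g/\tilde g)^{2p},\qquad \phi_k=(-1)^{k-1}\binom{2p}{k}\tilde g^{-k}.\tag{1}$$
We estimate each product level by level. Choose a working misspecification level $\gamma\in(0,1]$ and put $t=\lceil s^{-1}\log_2(1/\gamma)\rceil$. Define
$$\hat r_t=\hat\Pi_tr,\qquad\hat r_j=\hat\Pi_jr-\hat\Pi_{j-1}r\quad(j>t),\qquad \hat f_j=\hat\Pi_jf-\hat\Pi_{j-1}f\quad(j\ge0),$$
with $\hat\Pi_{-1}=0$. Define $\hat g^{(i)}_j$ in the same way as $\hat f_j$, using a separate experimental fold for each $i=2,\dots,2p$.

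Let $J=(J_0,\dots,J_k)$, with $J_0\ge t$ and the other levels nonnegative. Put $n_1=m$ and $n_i=n$ for $i\ne1$. For nonempty $I\subseteq\{0,\dots,k\}$, define the noise-to-signal ratio
$$R_I(J)=2^{-(p-1)\max_{i\in I}J_i}\prod_{i\in I}\frac{2^{(2s+p)J_i}}{n_i}.$$
Retain $J$ if $R_I(J)\le1$ for every $I$. Only finitely many $J$ are retained. The weighted comparison is
$$\hat\Delta_\gamma=\sum_{k=1}^{2p}\ \sum_{J\text{ retained}}\int\chi\,\phi_k\,\hat r_{J_0}\hat f_{J_1}\hat g^{(2)}_{J_2}\cdots\hat g^{(k)}_{J_k}.\tag{2}$$
If $m$ is too small to fill its folds, set $\hat\Delta_\gamma=0$.

Expansion around a pilot density and truncation of the resulting products are ideas from the higher-order estimators of Robins et al. (2008). The features specific to (2) are the starting level $t$ and the gain from averaging along the decision boundary.

The error of (2) depends on the size of $r$ on $D$. Let $\Gamma_j$ be the orthogonal projection in $L^2(D)$ onto functions that are polynomials of degree at most $(2p+1)\lceil s\rceil$ on each set $Q\cap\{\chi=1\}$ and $Q\cap\{\chi=-1\}$, where $Q$ is a cube of level $j$. Put
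$$a_j=\frac{\|\Gamma_jr\|_{L^2(D)}}{M(C_0\rho)^{1/2}},\qquad\text{so that}\quad a_j\le\sup_D|\tau|\le1.$$
With $\bar m=\min(n,m)$ and $\varepsilon_n=n^{-s/(2s+1)}$, define
$$\varepsilon(\delta)=\varepsilon_n+\delta\,m^{-\frac{s}{2s+1}}+\min\Big\{\delta^{\frac{p-1}{2s+p}}(n\bar m)^{-\frac{s}{2s+p}},\ (n\bar m)^{-\frac{2s}{4s+p+1}}\Big\}.\tag{3}$$
This function is nondecreasing, and $\varepsilon(C\delta)\le C\varepsilon(\delta)$ for $C\ge1$. The weighted arithmetic–geometric mean inequality also gives $\varepsilon(\delta)\lesssim\varepsilon_n+\delta$.

**Proposition 1.** For every law in $\mathcal P(1)$ and every $\gamma\in(0,1]$,
$$\|\hat\Delta_\gamma-\Delta\|_{\mathbb P}\lesssim\rho\Big\{\varepsilon(\gamma)+\sum_{j\ge0}2^{-sj}(a_j-\gamma)_+\Big\}.$$

### 3.3 Searching for the rule

Let $\rho_l=2^{-l}\operatorname{diam}\mathcal F$, and let $\mathcal G_l$ be a maximal $\theta\rho_l$-separated subset of $\mathcal F$. The small constant $\theta$ is fixed in Section S1. Each step of the search is a tournament of the kind studied by Birgé (2006).

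**Algorithm 1 (coarse-to-fine search).** Start at any $\eta^{(0)}\in\mathcal F$. For $l=0,1,\dots$, while $\rho_l>1/n$:

1. Take as candidates the points of $\mathcal G_l$ within $2\rho_l$ of $\eta^{(l)}$.
2. Test each pair of candidates at scale $\rho=\rho_l$ on three disjoint parts of the data. The majority determines the winner.
3. Score each candidate by its largest distance to a candidate that beat it, or by zero if there is none. Let $\eta^{(l+1)}$ minimize this score.

Return the last iterate.

When $\delta$ is known, the test uses the sign of $\hat\Delta_{\rm u}$ if $\delta\le\theta\rho$. Otherwise it uses the sign of $\hat\Delta_\gamma$ with $\gamma=\min(1,C_1\delta)$, where $C_1$ is also fixed in Section S1.

### 3.4 Deciding whether to weight

When $\delta$ is unknown, we estimate the $a_j$. Let $j_*=\lfloor2\log_2n/(4s+p+1)\rfloor$. For $j\le j_*$, put
$$L_j=\Big\lceil\frac{\log_2n-j(p-1)/2}{2s+1}\Big\rceil\ge j .$$
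Let $\hat r'$ and $\hat r''$ be independent copies of $\hat\Pi_{L_j}r$, and define
$$\hat a_j=\frac{\langle\Gamma_j\hat r',\Gamma_j\hat r''\rangle_+^{1/2}}{M(C_0\rho)^{1/2}}.$$
For $j>j_*$, set $\hat a_j=\hat a_{j_*}$. Estimating a squared norm in order to control bias is also the basis of the confidence sets of Robins and van der Vaart (2006). Write
$$\varepsilon_n^*=\begin{cases}\varepsilon_n,&p<4s+3,\\ \varepsilon_n\log n,&p=4s+3,\\ n^{-4s/(4s+p+1)},&p>4s+3.\end{cases}$$

**Proposition 2.** For every law in $\mathcal P(1)$, the variable $\Xi=\sum_j2^{-sj}|\hat a_j-a_j|$ satisfies $\|\Xi\|_{\mathbb P}\lesssim\varepsilon_n^*$.

For constants $C_2$ and $j_0$ chosen in Section S4, define
$$\hat U(\eta,\eta')=\sup_{\tilde w\in\mathcal W}\int\chi\,\hat r\,\Pi_{j_0}\tilde w+C_2\rho\sum_{j>j_0}2^{-sj}\hat a_j,$$
$$\hat B=\min_{1/n\le\gamma\le1}\Big\{\varepsilon_n^*+\varepsilon(\gamma)+\sum_j2^{-sj}(\hat a_j-\gamma)_+\Big\}.$$
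The statistic $\hat U$ estimates an upper bound on $\Delta$ that holds for all admissible weights. Let $\hat\gamma$ be the smallest minimizer in $\hat B$, and write $\hat\Delta=\hat\Delta_{\hat\gamma}$.

**Algorithm 2 (adaptive test).** If exactly one of $\hat U(\eta,\eta')$ and $\hat U(\eta',\eta)$ is negative, its first argument loses. Otherwise decide by the sign of $\hat\Delta(\eta,\eta')$.

Thus the RWD are used only when the experiment cannot rank the two rules for all admissible target populations.

**Algorithm 3 (confidence ball).** Let $\Lambda=C\alpha^{-1/2}$ for a sufficiently large constant $C$.

1. Compute $\tilde\eta$ by Algorithms 1 and 2 on half of the data.
2. Using the other half, flag a scale $\rho=\rho_l\ge\Lambda\varepsilon_n^*$ if some $\eta\in\mathcal G_l$ with $\rho/4\le|\eta-\tilde\eta|\le2\rho$ satisfies both $\hat U(\eta,\tilde\eta)\ge0$ and $\hat\Delta(\eta,\tilde\eta)+\Lambda\rho\hat B\ge0$.
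3. Return the ball $\hat{\mathcal C}$ centered at $\tilde\eta$ whose radius is the largest flagged scale, or $\Lambda\varepsilon_n^*$ if none is flagged.

## 4 Theoretical Properties

Throughout, $p\ge2$, $s\ge1$, $n\ge2$ and $m\ge0$.

**Theorem 1 (minimax regret).** Uniformly in $n$, $m$ and $\delta\in[0,1]$,
$$\inf_{\hat\eta}\sup_{\mathcal P(\delta)}\mathcal R(\hat\eta)\asymp\varepsilon(\delta)^2 .$$
Algorithm 1 with the known-$\delta$ test attains this rate.

The first term of (3) is the error when $w$ is known. The second is the cost of learning the average target density near the decision boundary. The third arises when fine variation in the contrast is correlated with fine variation in the weights. It persists even when the target density is known.

**Corollary 1.** In the model $\mathcal P(\delta)$:

a. Without RWD, the minimax regret is of order $\varepsilon_n^2+\delta^2$. RWD reduce its order if and only if $\delta/\varepsilon_n\to\infty$ and $m\to\infty$.

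b. Put $\nu=n\delta^{2+1/s}$. The known-weight regret $\varepsilon_n^2$ is attainable if and only if
$$m\gtrsim\nu\qquad\text{and}\qquad\min(n,m)\gtrsim\{\min(\nu,\sqrt n)\}^{(p-1)/(2s+1)} .$$

c. For fixed $\delta>0$ and $m\ge n$, the minimax regret is of order $n^{-2s/(2s+1)}$ if $p\le4s+3$, and of order $n^{-8s/(4s+p+1)}$ otherwise.

The corollary follows by comparing the terms of (3). For example, if $s=2$ and $m\ge n$, regret $n^{-4/5}$ is attainable with up to eleven covariates. The product-rate condition in Section 1 allows at most three, and the cube-root rate corresponds to regret $n^{-2/3}$.

**Theorem 2 (the cost of not knowing whether to weight).**

a. The estimator given by Algorithms 1 and 2 satisfies
$$\sup_{\mathcal P(\delta)}\mathcal R(\hat\eta)\lesssim\{\varepsilon(\delta)+\varepsilon_n^*\}^2\qquad\text{for all }\delta\in[0,1].$$
If $p<4s+3$, it therefore attains the minimax rate for all $\delta$ simultaneously.

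b. Suppose $p>4s+3$, and let $m$ depend arbitrarily on $n$. Any sequence of estimators with regret $O(\varepsilon_n^2)$ on $\mathcal P(0)$ satisfies, for large $n$,
$$\sup_{\mathcal P(1)}\mathcal R(\hat\eta)\gtrsim(n^{-2}\log n)^{4s/(4s+p+1)}.$$
For $m\ge n$, this exceeds the minimax rate by a power of $\log n$.

c. For every $p$, there is an estimator not depending on $\delta$ such that
$$\sup_{\mathcal P(\delta)}\mathcal R(\hat\eta)\lesssim\varepsilon(\delta)^2\big[1+\log\{\varepsilon(\delta)/\varepsilon_n\}\big]^2\qquad\text{for all }\delta\in[0,1].$$

By part c, whenever the known-weight rate is attainable, it is attainable without knowing $\delta$.

Call a confidence set *honest* if it contains $\eta^*$ with probability at least $1-\alpha$ under every law in $\mathcal P(1)$.

**Theorem 3 (inference).** Let $0<\alpha\le1/4$. The ball in Algorithm 3 is honest, and
$$\sup_{\mathcal P(\delta)}\mathbb E\operatorname{diam}\hat{\mathcal C}\lesssim\alpha^{-1/2}\{\varepsilon(\delta)+\varepsilon_n^*\}\qquad\text{for all }\delta\in[0,1].$$
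If $p\ne4s+3$, every honest confidence set $\mathcal C$ satisfies $\sup_{\mathcal P(\delta)}\mathbb E\operatorname{diam}\mathcal C\gtrsim\varepsilon(\delta)+\varepsilon_n^*$ for all $\delta\in[0,1]$.

To interpret this, suppose the optimal ITR is linear but the analyst does not know it. If $p<4s+3$, the experiment alone estimates the target rule to accuracy $\varepsilon_n$ and certifies that accuracy. If $p>4s+3$, the same accuracy is attainable, but no amount of RWD can certify it.

## 5 Discussion

In the model studied here, weights are needed only to locate the rule more finely than its misspecification level $\delta$. Their cost is given by (3), and the threshold $p=4s+3$ determines whether adaptation and certification add to it.

The results have several limits. We assume a common, known smoothness $s\ge1$, continuous covariates and bounded weights. At $p=4s+3$, our bounds for adaptation and inference can differ by logarithmic factors. For $p>4s+3$, we do not identify the exact power of the logarithm needed for adaptation. The search uses $O(\log n)$ comparisons, but its constants grow rapidly with $p$, and we have not assessed its numerical performance.

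## Supplementary Materials

### S1 Preliminary lemmas

For $\tilde w\in\mathcal W$, write $V_{\tilde w}(\eta)=\int d_\eta r\tilde w$.

**Lemma S1.** Consider a law in $\mathcal P(\delta)$.

a. If $\eta$ and $\eta'$ are within $3\rho$ of $\eta^*$, then $|\tau|\le\delta+C\rho$ on $D$.

b. For $\tilde w\in\mathcal W$ and $z=|\eta-\eta^*|$,
$$cz^2-C\delta z\le V_{\tilde w}(\eta^*)-V_{\tilde w}(\eta)\le Cz^2+C\delta z .$$

*Proof.* a. Apply Assumption 2b to $(\mp2\sqrt p,-\eta_1^*)$, which treat nobody and almost everybody. It follows that each side of the optimal hyperplane has volume at least $4/M^2$. Each side therefore contains a point of $\mathcal X$ at distance at least $c$ from the hyperplane.

A point $x\in D$ is within $O(\rho)$ of that hyperplane. If $\rho$ is small, moving $x$ a distance $O(\rho)$ toward either of the two points reaches the corresponding side. Assumption 2c and the Lipschitz property give both bounds on $\tau(x)$. For larger $\rho$, use $|\tau|\le1$.

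b. The function $\tau(d_{\eta^*}-d_\eta)+\delta\mathbf 1(d_{\eta^*}\ne d_\eta)$ is nonnegative. Its integrals against $g\tilde w$ and against $f$ therefore agree within a factor $M^4$. The disagreement set has volume $O(z)$, so the claim follows from Assumption 2b. ∎

Call $(\eta^\circ,\eta)$ *separated at scale $\rho$* if
$$|\eta^\circ-\eta^*|\le\theta\rho,\qquad\rho/8\le|\eta-\eta^*|\le3\rho .$$
By Assumption 2b and Lemma S1, we can choose $\theta\le1/8$, $c_1>0$ and then $C_1$ such that every separated pair satisfies
$$\begin{aligned}
&\Delta(\eta^\circ,\eta)\ge c_1\rho^2;\\
&V_{\tilde w}(\eta^\circ)-V_{\tilde w}(\eta)\ge c_1\rho^2\text{ for all }\tilde w\in\mathcal W,\text{ and }a_j\le C\rho,&&\text{if }\delta\le\theta\rho;\\
&a_j\le\min(1,C_1\delta),&&\text{if }\delta>\theta\rho.
\end{aligned}\tag{S1}$$

Consider any projection or increment estimator of level $j$ from Section 3.2, based on a fold whose size is of order $n'$. Its centered version $\xi$ satisfies
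$$|\mathbb E\,\xi(x)\xi(y)|\lesssim\frac{2^{pj}}{n'}\big\{\mathbf 1(|x-y|\le C2^{-j})+2^{-pj}\big\}.\tag{S2}$$
Indeed, its kernel is $O(2^{pj})$ and has support of diameter $O(2^{-j})$, while $Z$, the densities and the mean of the estimator are bounded.

**Lemma S2.** Let $\xi_i$, $i\in I$, be a bounded number of independent centered fields satisfying (S2), with levels $J_i$ and sample sizes $n_i$. Put $\bar J=\max_iJ_i$. For every deterministic $\mu\in L^2(D)$,
$$\mathbb E\Big(\int_D\mu\prod_{i\in I}\xi_i\Big)^2\lesssim\|\mu\|_{L^2(D)}^2\,2^{-(p-1)\bar J}\min(\rho,2^{-\bar J})\prod_{i\in I}\frac{2^{pJ_i}}{n_i}.$$

*Proof.* The covariance of the product is the product of the covariances. Keep the braces in (S2) for a factor of level $\bar J$, and bound the other braces by $2$. Since $D$ lies in a slab of width $O(\rho)$, the integral of the remaining braces over $y\in D$ is $O\{2^{-(p-1)\bar J}\min(\rho,2^{-\bar J})\}$, uniformly in $x$. Now use $2|\mu(x)\mu(y)|\le\mu(x)^2+\mu(y)^2$. ∎

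Combining this lemma with the approximation bound for $\Pi_j$ gives, for every fixed bounded $F$,
$$\Big\|\int\chi F(\hat r-r)\Big\|_{\mathbb P}\lesssim\rho\,\varepsilon_n\|F\|_\infty .\tag{S3}$$

### S2 Proof of Proposition 1

*The pilot.* The histogram has $O(n^{1/4})$ cells and bias $O(n^{-1/(4p)})$. Hoeffding's inequality and a union bound show that every fixed moment norm of its uniform error is $O(n^{-1/(4p)})$. Since $g\in\mathcal H$, the same holds for $\tilde g$. The remainder in (1) thus contributes $O(\rho n^{-1/2})$.

From now on, condition on $\tilde g$ and fix $k$. The function $\phi_k$ has bounded $C^s$ norm.

*Reduction to a deterministic sum.* Let $r_j,f_j,g_j$ be the means of the estimators in (2), and let $\phi_{k,l}=(\Pi_l-\Pi_{l-1})\phi_k$. Then
$$\phi_krfg^{k-1}=\sum_{l,J}\phi_{k,l}\,r_{J_0}f_{J_1}g_{J_2}\cdots g_{J_k},$$
with absolute and uniform convergence. Every factor of level $j$, except possibly $r_t$, is $O(2^{-sj})$.

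Fix $(l,J)$ and put $j=\max(l,J_1,\dots,J_k)$. The factors other than $r_{J_0}$, whether estimated or not, multiply to a piecewise polynomial whose restriction to $D$ is in the range of $\Gamma_j$. This remains true after multiplication by $\chi$. We may therefore replace $r_{J_0}$ by $\Gamma_jr_{J_0}$ in every integral in which it appears. Since $2^{-st}\asymp\gamma$ and $\|r_t-r\|_\infty\lesssim\gamma$,
$$\|\Gamma_jr_{J_0}\|_{L^2(D)}\lesssim\rho^{1/2}\big\{2^{-sJ_0}+\mathbf 1(J_0=t)(a_j-\gamma)_+\big\}.$$
If $J$ is not retained, the Cauchy–Schwarz inequality bounds the omitted term by a constant times
$$\rho\,2^{-s(l+J_1+\dots+J_k)}\big\{2^{-sJ_0}+\mathbf 1(J_0=t)(a_j-\gamma)_+\big\}.\tag{S4}$$

If $J$ is retained, write each estimator as its mean plus centered noise. The error is then a sum over nonempty sets $I$ of noisy factors. By Lemma S2, the term indexed by $I$ has norm at most a constant times $R_I(J)^{1/2}$ times (S4).

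Sum these bounds by Minkowski's inequality. The parts containing $(a_j-\gamma)_+$ total $O\{\rho\sum_j2^{-sj}(a_j-\gamma)_+\}$. For the other parts, note that a retained $J$ has all $R_I\le1$, while an omitted $J$ has some $R_I>1$. After summing over $l$ and over the levels outside $I$, their total is at most a constant times
$$\rho\Big(\sum_{I\ni0}T_I+\gamma\sum_{I\not\ni0}T_I\Big),\qquad T_I=\sum_{J_I}2^{-s|J_I|}\min\{1,R_I^{1/2}\},$$
where $|J_I|=\sum_{i\in I}J_i$. If $m$ is too small to fill its folds, all terms are omitted and these parts total $O(\rho\gamma)=O\{\rho\,\varepsilon(\gamma)\}$. It remains to bound $T_I$.

*The sums.* Put
$$N=n\bar m,\qquad E_1=\gamma^{(p-1)/(2s+p)}N^{-s/(2s+p)},\qquad E_2=N^{-2s/(4s+p+1)}.$$
For $b>2a>0$ and $u>0$, splitting at $2^{bj}=u$ gives
$$\sum_{j\in\mathbb Z}2^{-aj}\min\{1,(2^{bj}/u)^{1/2}\}\lesssim u^{-a/b}.\tag{S5}$$

If $I=\{i\}$, then (S5) gives $T_I\lesssim n_i^{-s/(2s+1)}$.

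Suppose $|I|=2$, and write the two levels as $j$ and $j+l$ with $l\ge0$. Then $R_I\le2^{(4s+p+1)j+(2s+1)l}/N$. Applying (S5) in $j$ gives
$$T_I\lesssim E_2\sum_{l\ge0}2^{-ls(p-1)/(4s+p+1)}\lesssim E_2 .$$
If $I=\{0,i\}$, we also have $R_I\le2^{(2s+1)J_0+(2s+p)J_i}/N$. Applying (S5) in $J_i$ gives
$$T_I\lesssim N^{-s/(2s+p)}\sum_{J_0\ge t}2^{-J_0s(p-1)/(2s+p)}\lesssim E_1 .$$

Suppose $|I|=q\ge3$. The terms with $|J_I|>\log_2n$ total $O(n^{-1/2})$, and there are $O(\log^qn)$ other terms. We use $\min(1,R^{1/2})\le R^a$ for $0\le a\le1/2$.

Let $b_q=2s+p-(p-1)/q$. The largest level is at least $|J_I|/q$, and $\prod_{i\in I}n_i\ge N^{q/2}$. Hence $R_I\le2^{b_q|J_I|}N^{-q/2}$. Taking $a=s/b_q$ bounds each term by $N^{-sq/(2b_q)}$. This is at most $n^{-c}E_2$, because
$$\frac{b_q}{q}=\frac{2s+1}{q}+\frac{(p-1)(q-1)}{q^2}$$
is strictly decreasing for $q\ge2$. If $0\in I$, then also $R_I\le2^{(2s+p)|J_I|-(p-1)t}/(nN)$. Taking $a=s/(2s+p)$ bounds each term by $n^{-c}E_1$.

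For $|I|\ge2$ we have shown that $T_I\lesssim\varepsilon_n+E_2$, and that $T_I\lesssim\varepsilon_n+\min(E_1,E_2)$ if $0\in I$. Since $\gamma E_2\le\min(E_1,E_2)$, the proposition follows. ∎

### S3 Proof of Proposition 2

Fix $j\le j_*$, and write $L=L_j$ and $\beta_j=2^{-sL}$. Then $\beta_j^2\asymp2^{j(p-1)/2+L}/n$.

By Lemma S2, the covariance operator $\Sigma$ of $\Gamma_j\hat r'$ has operator norm $O\{\min(\rho2^L,1)/n\}$. Counting the cubes that meet the slab shows that its rank is $O\{2^{j(p-1)}(1+\rho2^j)\}$. Since $L\ge j$, its Hilbert–Schmidt norm satisfies
$$\|\Sigma\|_{\rm HS}\lesssim\rho\,2^{j(p-1)/2+L}/n\lesssim\rho\beta_j^2 .$$

Let $v=\Gamma_j\Pi_Lr$ and $\bar a=\|v\|/\{M(C_0\rho)^{1/2}\}$, so that $|\bar a-a_j|\lesssim\beta_j$. The inner product defining $\hat a_j$ has mean $\|v\|^2$ and variance $2\langle v,\Sigma v\rangle+\|\Sigma\|_{\rm HS}^2$. Thus
$$\|\hat a_j^2-\bar a^2\|_{\mathbb P}\lesssim\bar a\beta_j+\beta_j^2.$$
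If $\bar a>\beta_j$, use $|\hat a_j-\bar a|\le|\hat a_j^2-\bar a^2|/\bar a$. Otherwise use $|\hat a_j-\bar a|^2\le|\hat a_j^2-\bar a^2|$. In both cases $\|\hat a_j-a_j\|_{\mathbb P}\lesssim\beta_j$.

For $j>j_*$, nestedness of the projections gives
$$|a_j-a_{j_*}|\lesssim\rho^{-1/2}\|r-\Gamma_{j_*}r\|_{L^2(D)}\lesssim2^{-sj_*}\asymp\beta_{j_*}.$$
Consequently
$$\|\Xi\|_{\mathbb P}\lesssim\sum_{j\le j_*}2^{-sj}\beta_j\asymp\varepsilon_n\sum_{j\le j_*}2^{js(p-4s-3)/(4s+2)}\lesssim\varepsilon_n^*.\qquad∎$$

### S4 Upper bounds

**Lemma S3.** Let $e\ge1/n$. Suppose that, for every separated pair $(\eta^\circ,\eta)$ at every scale $\rho$, a single test fails to choose $\eta^\circ$ with probability $O(e^2/\rho^2)$. Then Algorithm 1 satisfies $\mathbb E|\hat\eta-\eta^*|^2\lesssim e^2$, and hence $\mathcal R(\hat\eta)\lesssim e^2$.

*Proof.* At step $l$, let $\eta^\circ$ be a point of $\mathcal G_l$ nearest to $\eta^*$. Call the step good if the majority vote chooses $\eta^\circ$ in every separated pair $(\eta^\circ,\eta)$ with $\eta\in\mathcal G_l$. These pairs are deterministic and bounded in number. A step is therefore bad with probability $O(e^4/\rho_l^4)$.

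Suppose that $|\eta^{(l)}-\eta^*|\le\rho_l$ and that the step is good. Then $\eta^\circ$ is a candidate, and it beats every candidate farther than $\rho_l/4$ from it. Its score is at most $\rho_l/4$, while the scores of those candidates exceed $\rho_l/4$. Hence $|\eta^{(l+1)}-\eta^*|\le\rho_l/4+\theta\rho_l\le\rho_{l+1}$.

If all steps are good, the final error is at most $1/n$. If the first bad step is $l$, the error is at most $\rho_l+\sum_{i\ge l}2\rho_i=5\rho_l$. Therefore
$$\mathbb E|\hat\eta-\eta^*|^2\lesssim e^2+\sum_{\rho_l\ge e}\rho_l^2(e/\rho_l)^4\lesssim e^2.\qquad∎$$

**Upper bound in Theorem 1.** Consider a separated pair. If $\delta\le\theta\rho$, then (S1) with $\tilde w=1$, (S3) and Chebyshev's inequality bound the error probability by $O(\varepsilon_n^2/\rho^2)$. Otherwise $a_j\le\gamma$ for all $j$, and Proposition 1 gives the bound $O\{\varepsilon(\delta)^2/\rho^2\}$. Apply Lemma S3. ∎

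If $w$ is known, replace $Z$ by $Zw(X)$ in $\hat\Delta_{\rm u}$. This estimates $\Delta$ with error $O(\rho\varepsilon_n)$, so Lemma S3 gives regret $O(\varepsilon_n^2)$ for every $\delta$. Construction 1 below has $w=1$ and shows that this known-weight rate is sharp.

**Proof of Theorem 2a.** Expand $\tilde w\in\mathcal W$ into its increments and apply the Cauchy–Schwarz inequality at each level. For a constant $C_2$ that does not depend on $j_0$,
$$\Big|\int\chi r(\tilde w-\Pi_{j_0}\tilde w)\Big|\le C_2\rho\sum_{j>j_0}2^{-sj}a_j .$$
Let $U$ denote $\hat U$ with $r,a_j$ in place of $\hat r,\hat a_j$. Then
$$0\le U-\sup_{\tilde w\in\mathcal W}\int\chi r\tilde w\le2C_2\rho\sum_{j>j_0}2^{-sj}a_j .$$
By (S1), a large enough constant $j_0$ ensures that every separated pair satisfies
$$U(\eta^\circ,\eta)\ge c_1\rho^2,\qquad\text{and}\qquad U(\eta,\eta^\circ)\le-c_1\rho^2/2\ \text{ if }\delta\le\theta\rho.\tag{S6}$$
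The functions $\Pi_{j_0}\tilde w$ form a bounded subset of a space of fixed dimension. Applying (S3) to a basis of this space, and using Proposition 2, gives
$$\|\hat U-U\|_{\mathbb P}\lesssim\rho\,\varepsilon_n^*.\tag{S7}$$

Conditionally on the folds that produce the $\hat a_j$, Proposition 1 bounds the root mean squared error of $\hat\Delta$ by $C\rho(\hat B+\Xi)$. Since $\hat B\ge\varepsilon_n^*$,
$$\big\|(\hat\Delta-\Delta)/(\rho\hat B)\big\|_{\mathbb P}\lesssim1\qquad\text{on }\mathcal P(1).\tag{S8}$$
Put $e=\varepsilon(\delta)+\varepsilon_n^*$. For a separated pair with $\delta>\theta\rho$, take $\gamma=\max\{1/n,\min(1,C_1\delta)\}$ in the definition of $\hat B$. This gives $\hat B\lesssim e+\Xi$, and hence
$$\|\hat B\|_{\mathbb P}\lesssim e,\qquad\|\hat\Delta-\Delta\|_{\mathbb P}\lesssim\rho e.\tag{S9}$$

By (S6) and (S7), $\hat U(\eta^\circ,\eta)\ge0$ except with probability $O(e^2/\rho^2)$. If $\delta\le\theta\rho$, the same bound holds for the failure of $\hat U(\eta,\eta^\circ)<0$. If $\delta>\theta\rho$, it holds for the failure of $\hat\Delta(\eta^\circ,\eta)>0$, by (S1) and (S9). Outside these events, Algorithm 2 chooses $\eta^\circ$. Apply Lemma S3. ∎

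**Coverage and upper bound in Theorem 3.** Condition on $\tilde\eta$. Coverage is automatic if $|\tilde\eta-\eta^*|\le\Lambda\varepsilon_n^*$. Otherwise choose $l$ with $\rho_l/2<|\tilde\eta-\eta^*|\le\rho_l$, and let $\eta^\circ\in\mathcal G_l$ be nearest to $\eta^*$. The pair $(\eta^\circ,\tilde\eta)$ is separated, and Algorithm 3 examines it.

By (S1) and (S6)–(S8), this pair fails to flag $\rho_l$ with probability $O(\Lambda^{-2})$. That probability is at most $\alpha$ when the constant in $\Lambda$ is large enough. If $\rho_l$ is flagged, then $\eta^*\in\hat{\mathcal C}$.

For the radius, consider a scale with $\theta\rho_l\ge|\tilde\eta-\eta^*|$. Every examined pair $(\tilde\eta,\eta)$ is then separated, and there are boundedly many such pairs. The scale is flagged with probability $O(\Lambda^2e^2/\rho_l^2)$. This follows from (S6) and (S7) if $\delta\le\theta\rho_l$, and from (S1) and (S9) otherwise. The expected radius is therefore at most a constant times
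$$\Lambda\varepsilon_n^*+\mathbb E|\tilde\eta-\eta^*|+\sum_l\rho_l\min(1,\Lambda^2e^2/\rho_l^2)\lesssim\Lambda e.\qquad∎$$

**Proof of Theorem 2c.** We combine the median device of Nemirovski and Yudin (1983) with the selection rule of Lepski (1990). For $0\le k\le\bar k=\lceil\log_2n\rceil+2$, let
$$\delta_k=\max\{\gamma\in[0,1]:\varepsilon(\gamma)\le2^k\varepsilon_n\},\qquad t_k=C(k+1)2^k\varepsilon_n .$$
Then $\delta_{\bar k}=1$.

Split both samples into $k+1$ blocks, and apply the estimator of Theorem 1 with $\delta_k$ to each block. Splitting increases (3) by a factor $O(k+1)$. If $\delta\le\delta_k$ and $C$ is large, each block estimate is within $t_k/3$ of $\eta^*$ with probability at least $1-2^{-10}$.

Let $\tilde\eta_k$ be the block estimate that centers the smallest ball containing more than half of the block estimates. If more than half are within $t_k/3$ of $\eta^*$, then $|\tilde\eta_k-\eta^*|\le t_k$. This fails with probability at most $2^{k+1}2^{-5(k+1)}=16^{-(k+1)}$.

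Return $\hat\eta=\tilde\eta_{\hat k}$, where $\hat k$ is the smallest $k$ such that $|\tilde\eta_k-\tilde\eta_l|\le2t_l$ for all $l\ge k$. Let $k_\delta=\min\{k:\delta\le\delta_k\}$. If $k\ge k_\delta$ and no index $l\ge k$ fails, then $\hat k\le k$ and $|\hat\eta-\eta^*|\le3t_k$. Thus
$$\mathbb P(|\hat\eta-\eta^*|>3t_k)\le16^{-k},\qquad k_\delta\le k\le\bar k.$$
Since $\mathcal F$ is bounded, summing these tail bounds gives $\mathbb E|\hat\eta-\eta^*|^2\lesssim t_{k_\delta}^2$. Finally, $2^{k_\delta}\le2\varepsilon(\delta)/\varepsilon_n$. ∎

### S5 Lower bounds

It suffices to consider $m\ge1$, since an additional observation can only help. In all examples, $Y^*(a)$ given $X$ is Bernoulli with mean $1/2+(a-1/2)\tau(X)$. The sign $\zeta=(2A-1)(2Y-1)$ is independent of $A$ given $X$. The pairs $(X,\zeta)$ are therefore sufficient in the experiment, and they have density $g(x)\{1+\zeta\tau(x)\}/2$.

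Write $x=(x_1,x')$ and $z=(1,x')$. Let $\omega$ be a smooth radial function with values in $[0,1]$, equal to one on $\{|x|\le3/2\}$ and supported in $\{|x|<2\}$. The base law $P_0$ has
$$f=g=f_0=4^{-p},\qquad\tau=\tau_0=x_1\omega/4 .$$
Let $\eta^0$ index the rule $\mathbf 1(x_1>0)$.

**Lemma S4.** Suppose $\tau f=\tau_0f_0+G$, where $G$ is supported in $\{|x|<2\}$ and has a sufficiently small Lipschitz constant. Put $T=\int G(0,x')z\,dx'$. Then Assumption 2b holds with constants depending only on $p$, and $|\eta^*-\eta^0|\asymp|T|$. Two such perturbations with vectors $T$ and $-T$ have maximizers at distance at least $c|T|$.

*Proof.* Let $\Omega(y)=\int\omega(y,x')dx'$. By radial symmetry,
$$\int d_\eta\tau_0f_0=\frac{f_0}{4}\,\eta_{11}\int_{|\eta_0|}^\infty y\,\Omega(y)\,dy,$$
where $\eta_{11}$ is the first coordinate of $\eta_1$. This smooth function has the unique maximizer $\eta^0$, with a negative definite Hessian there.

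Near $\eta^0$, parametrize the rules as $\mathbf 1(x_1+\vartheta^\intercal z>0)$. This is a bi-Lipschitz chart. The contribution of $G$ to the value has gradient $\int G(-\vartheta^\intercal z,x')z\,dx'$. Both the size of this contribution and the Lipschitz constant of its gradient are $O\{\operatorname{Lip}(G)\}$.

For small $\operatorname{Lip}(G)$, the value is therefore strongly concave, with a Lipschitz gradient, on a fixed ball of $\vartheta$. For rules outside the ball of half that radius, it is below $V(\eta^0)$ by a fixed amount. This proves Assumption 2b.

The gradient equals $T$ at zero and vanishes at the maximizer $\vartheta^*$. Hence $c|\vartheta^*|^2\le T^\intercal\vartheta^*$ and $|T|\le C|\vartheta^*|$. These inequalities give $|\vartheta^*|\asymp|T|$ and $T^\intercal\vartheta^*\gtrsim|T|^2$, which imply the remaining claims. ∎

We use the standard reduction to testing. Suppose that two mixtures of laws in $\mathcal P(\delta)$ have total variation distance at most $1/4$, and that their sets of maximizers are at distance at least $\ell$. Then the minimax regret is at least $c\ell^2$. Moreover, under either mixture an honest confidence set meets both sets of maximizers with probability at least $1-2\alpha-1/4\ge1/4$. Its expected diameter is thus at least $\ell/4$.

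Let $\varphi$ be a smooth function with values in $[0,1]$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Let $\psi\ne0$ be smooth, supported in the unit ball of $\mathbb R^{p-1}$, and orthogonal to affine functions. Let $\sigma=\pm1$ index the two hypotheses, and let $\kappa$ be a small constant.

All perturbations below have $C^s$ norm $O(\kappa)$, because a bump with smallest width $b$ has height $O(\kappa b^s)$. Thus Assumption 2a and the conditions of Lemma S4 hold.

**Construction 1: the first term of (3).** Put $b=n^{-1/(2s+1)}$, $f=g=f_0$ and
$$\tau=\{x_1+\sigma\kappa b^s\varphi(x_1/b)\}\,\omega/4 .$$
Wherever $\tau\ne0$, it has the sign of $x_1+\sigma\kappa b^s$. Both laws therefore belong to $\mathcal P(0)$. Their vectors $T$ are opposite and have length of order $\kappa b^s$. The Kullback–Leibler divergence is $O(\kappa^2nb^{2s+1})=O(\kappa^2)$. We may take $\ell\asymp\varepsilon_n$.

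**Construction 2: the second term.** Put $b=m^{-1/(2s+1)}$, $g=f_0$ and
$$\tau=\tau_0+\kappa\delta\varphi(x_1)\psi(x'),\qquad f=f_0\{1+\sigma\kappa b^s\varphi(x_1/b)\psi(x')\}.$$
Then $T=\sigma f_0\kappa^2\delta b^s\int\psi^2z\,dx'$. The experimental laws coincide, and the divergence between the RWD laws is $O(\kappa^2mb^{2s+1})=O(\kappa^2)$.

To check Assumption 2c, use the general bound
$$\tau(2d_{\eta^*}-1)\ge-\|\tau-\tau_0\|_\infty-C|\eta^*-\eta^0|.\tag{S10}$$
Its right side is at least $-C\kappa\delta\ge-\delta$. We may take $\ell\asymp\delta m^{-s/(2s+1)}$.

**Construction 3: the third term.** We use correlated random signs, as in Robins et al. (2009). Here the bumps lie along the decision boundary, and the bumps in the contrast are made thinner when $\delta$ is small.

Let $0<b\le h\le1$. Choose $K\asymp h^{-(p-1)}$ disjoint balls of radius $h$ in the unit ball of $\mathbb R^{p-1}$, with centers $y_i$. Put $\psi_i(x')=\psi\{(x'-y_i)/h\}$ and
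$$u_i=\kappa b^s\varphi(x_1/b)\psi_i,\qquad v_i=\kappa h^s\varphi(x_1/h)\psi_i,\qquad u=\sum_i\lambda_iu_i,\qquad v=\sigma\sum_i\lambda_iv_i,$$
where the $\lambda_i$ are independent uniform signs. We use Design I if $m\le n$ and Design II if $m>n$:
$$\begin{aligned}
\text{I:}&\quad\tau=\tau_0+u,&&f=f_0(1+v),&&g=f_0;\\
\text{II:}&\quad\tau=\tau_0+u+uv,&&f=f_0,&&g=f_0(1-v).
\end{aligned}$$
In both designs, and for every $\lambda$,
$$T=\sigma f_0\kappa^2b^sh^s\sum_i\int\psi_i^2z\,dx',\qquad|T|\asymp\kappa^2b^sh^s .$$
By (S10), all these laws belong to $\mathcal P(\delta)$ if $b^s\le\delta$.

To compare the two mixtures, first replace the sample sizes by independent Poisson variables with means $100n$ and $100m$. In Design I, the data are two independent Poisson processes. In the cylinder over the $i$th ball, the first depends only on $\lambda_i$ and the second only on $\sigma\lambda_i$.

In Design II the RWD carry no information, and
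$$g(1+\zeta\tau)=\tfrac12f_0\{1+\zeta\tau_0+2\zeta u(1-v^2)\}+\tfrac12f_0(1+\zeta\tau_0)(1-2v).$$
The function $v^2$ does not depend on the signs. The experiment is thus the superposition of two independent Poisson processes with the same dependence on the signs as in Design I. Revealing the two processes separately can only increase the distance between the mixtures.

In one cylinder, let $P_\pm$ and $Q_\pm$ be the laws of the two processes. The mixture law there is $\Theta_\sigma=(P_+\otimes Q_\sigma+P_-\otimes Q_{-\sigma})/2$. For $\mathsf D(P,Q)=\int(dP-dQ)^2/(dP+dQ)$, both the numerator and the denominator factorize, so
$$\mathsf D(\Theta_+,\Theta_-)=\tfrac12\,\mathsf D(P_+,P_-)\,\mathsf D(Q_+,Q_-).$$
The quantity $\mathsf D$ lies between the squared Hellinger distance and twice that distance. For Poisson processes, the squared Hellinger distance is at most the integrated squared difference of the square roots of the intensities. Therefore
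$$\mathsf D(P_+,P_-)\lesssim\kappa^2nb^{2s+1}h^{p-1},\qquad\mathsf D(Q_+,Q_-)\lesssim\kappa^2\bar mh^{2s+p}.$$
The $K$ cylinders are independent, so the full mixtures have squared Hellinger distance $O(\kappa^4Nb^{2s+1}h^{2s+p})$, where $N=n\bar m$.

By Chebyshev's inequality, the Poisson samples contain at least $n$ and $m$ observations except with probability below $0.03$. Extracting samples of those sizes increases the total variation bound by at most $0.06$. For small $\kappa$, the original mixtures are thus within $1/4$ in total variation whenever $Nb^{2s+1}h^{2s+p}\le1$.

Now choose
$$b=\min\{\delta^{1/s},N^{-1/(4s+p+1)}\},\qquad h=(Nb^{2s+1})^{-1/(2s+p)},$$
assuming $\delta>0$, since otherwise there is nothing to prove. Then $b\le h$, and $b^sh^s$ equals the third term of (3). If $h\le1$, we may take $\ell\asymp b^sh^s$. If $h>1$, then $b<N^{-1/(2s+1)}$ and
$$b^sh^s=b^{s(p-1)/(2s+p)}N^{-s/(2s+p)}\le N^{-s/(2s+1)}\le\varepsilon_n,$$
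so Construction 1 already covers this term.

This proves the lower bound in Theorem 1. It also proves the lower bound $\varepsilon(\delta)$ in Theorem 3, which is the whole claim when $p<4s+3$.

**Completion of Theorem 3 and proof of Theorem 2b.** Suppose $p>4s+3$. For any $m$, use Design II with $b=h$ and $\sigma=1$, and call the resulting mixture $P_1$. Its components lie in $\mathcal P(1)$, and their maximizers are at distance at least $\ell\asymp h^{2s}$ from $\eta^0$. The RWD have the same law under $P_0$ and $P_1$.

Given $\lambda$, the likelihood ratio of one experimental observation relative to $P_0$ is $1+\sum_i\lambda_iq_i$, where
$$q_i=-v_i+\frac{\zeta u_i(1-v_i^2)}{1+\zeta\tau_0}.$$
Under $P_0$, the $q_i$ have mean zero, disjoint supports and second moments $O(\kappa^2h^{2s+p})$. With $\lambda'$ an independent copy of $\lambda$,
$$\mathbb E_0\Big(\frac{dP_1}{dP_0}\Big)^2=\mathbb E_{\lambda,\lambda'}\Big(1+\sum_i\lambda_i\lambda_i'\,\mathbb E_0q_i^2\Big)^n\le\prod_i\cosh(n\mathbb E_0q_i^2)\le\exp(C\kappa^4n^2h^{4s+p+1}).\tag{S11}$$

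First take $n^2h^{4s+p+1}=1$. For small $\kappa$, the total variation distance is at most $1/4$. Every honest set therefore has expected diameter at least $c\,\varepsilon_n^*$ under $P_0$. Since $P_0$ belongs to every $\mathcal P(\delta)$, this completes Theorem 3.

For Theorem 2b we follow the argument used for quadratic functionals by Efromovich and Low (1996). Take $n^2h^{4s+p+1}=c'\log n$, and let $\mathcal E=\{|\hat\eta-\eta^0|>\ell/2\}$. Because $p>4s+3$, regret $O(\varepsilon_n^2)$ at $P_0$ implies $P_0(\mathcal E)=O(n^{-c})$, with $c>0$ independent of $c'$.

By the Cauchy–Schwarz inequality and (S11), $P_1(\mathcal E)\to0$ when $c'$ is small. Outside $\mathcal E$, the estimator is at distance at least $\ell/2$ from the maximizer of every component of $P_1$. Its maximum regret on $\mathcal P(1)$ is therefore at least a constant times $\ell^2\asymp(n^{-2}\log n)^{4s/(4s+p+1)}$. ∎
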